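# The price of feature noise: How many noisy examples it takes to learn a boolean function

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained on corrupted inputs are often expected to work on clean ones. In recent experiments, transformers trained on bitflipped inputs learned sparse parities but failed to learn random $k$-juntas. Here we determine how much data the task itself requires. For bitflip rate $p$ and $\rho=1-2p$, we prove that learning $k$-juntas on $n$ uniformly random bits takes $(2/\rho)^k+\rho^{-2k}\log n$ examples, up to a factor $e^{o(k)}$. When $\log n=e^{o(k)}$, there is a transition at $p=1/4$: below it random juntas are the hardest targets, and above it parities are. The bound is attained by least squares through the noise operator, which improves exponentially on Fourier inversion. The proof treats truth tables as points of a lattice and applies the reverse Minkowski theorem. For random juntas, we find an exponentially wide range of sample sizes in which the optimal predictor for noisy inputs is learnable, while no learner does appreciably better than chance on clean inputs. We also determine the exponent for every discrete memoryless channel on bits, and for token masking and substitution over a wide range of noise rates.

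## 1 Introduction

Training text contains typos, substituted tokens and missing tokens, while rules such as arithmetic are defined on uncorrupted text. Peters et al. (2026) isolate this difficulty in a problem they call *noise-robust learning*. A learner sees pairs $(Z,f(X))$, where $X$ is a uniformly random bitstring and $Z$ is a copy of $X$ with each bit flipped with probability $p$. It is then tested on clean inputs.

In their experiments, transformers solve this problem for sparse parities and odd majorities. For random $k$-juntas, transformers reach nearly optimal accuracy on noisy data and still miss $f$. Peters et al. attribute the failure to simplicity bias. They leave open how to succeed when another function predicts the noisy data much better than $f$ does.

This leads to a question that does not depend on the architecture: how many noisy examples determine $f$? Without noise the answer is about $2^k$, the size of the truth table. With noise, the standard method estimates each Fourier coefficient and divides out its attenuation. For an arbitrary function of $k$ bits, this uses about $(1+\rho^{-2})^k$ examples, where $\rho=1-2p$.

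Our main finding is that the correct base of the exponential is smaller at every positive noise rate. It equals

$$
\kappa(\rho):=\max\left\{\frac2\rho,\ \frac1{\rho^2}\right\}. \tag{1}
$$

The two terms belong to two of the families that Peters et al. tested. Random juntas cost $(2/\rho)^k$ examples and parities cost $\rho^{-2k}$. The main work is to prove that the class of all juntas is no harder, in the exponent, than the harder of these two.

**Our contributions.** (i) We give matching upper and lower bounds on the exponent for noise-robust learning of juntas. The learner needs only an upper bound on $p$. (ii) We show that the saving over Fourier inversion comes from deterministic labels, and disappears if arbitrary label noise is allowed. (iii) For random juntas we locate two separate thresholds, one for learning the optimal noisy predictor and one for learning $f$. Between them every learner fails, whatever its inductive bias. (iv) We extend the analysis to general memoryless channels, with bounds computed from a single use of the channel.

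### 1.1 Prior work

**Simplicity bias and noisy features:** Transformers favor boolean functions of low sensitivity (Bhattamishra et al., 2023; Hahn & Rofin, 2024), and Peters et al. (2026) study how this interacts with feature noise. Weinberger & Shayevitz (2019) study when a function equals its own optimal noisy predictor. We ask how much data is needed to recover the function whether or not this equality holds.

**Learning with attribute noise:** In learning theory, feature noise is called random attribute noise (Shackelford & Volper, 1988; Goldman & Sloan, 1995; Cheraghchi et al., 2020). The closest work is by Bshouty, Jackson & Tamon (2003). They adapt Fourier learning to attribute noise under the uniform distribution, and derive lower bounds from a noisy distance between pairs of targets. Arpe & Reischuk (2007) learn broad classes of juntas from $\mathrm{poly}(\log n,2^k,\rho^{-k})$ examples. Our parity lower bound and our linear estimator for random functions follow these standard approaches. To our knowledge, the worst-case upper bound with base (1) and the lower bound with base $2/\rho$ are new.

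**Lattices and decoding:** Bounding a decoding error by a Gaussian sum over a lattice is standard in coding theory (Conway & Sloane, 1999). Integrality has also been used in signal recovery (Fukshansky et al., 2018; Levinson & Viviano, 2026). We control the Gaussian sum with the reverse Minkowski theorem of Regev & Stephens-Davidowitz (2024). The determinant inequality that we need is an instance of Bost's tensor product conjecture. Cases with symmetry were proved by Coulangeon & Nebe (2020) and Rémond (2019), and the general case by Chen & Yuan (2026). We give a short direct proof for bits, also based on symmetry.

## 2 Background

Bits take values in $\{-1,1\}$, logarithms are natural, and $\operatorname{sign}(0)=1$. A *$k$-junta* is a boolean function of $n$ bits that depends on at most $k$ of them. We write $\langle f,g\rangle=\mathbb E[f(X)g(X)]$ for uniform $X$, and $\|f\|^2=\langle f,f\rangle$. The parities $\chi_S(x)=\prod_{i\in S}x_i$ form an orthonormal basis, and $\hat f(S)=\langle f,\chi_S\rangle$. The unnormalized Euclidean norm of a vector is written $|\cdot|_2$.

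The training data $\mathcal D$ consist of $m$ independent copies $(Z_j,Y_j)$ of $(Z,f(X))$. The *noise operator* is

$$
T_\rho f(z):=\mathbb E[f(X)\mid Z=z]=\sum_S\rho^{|S|}\hat f(S)\chi_S(z).
$$

The optimal predictor for noisy inputs is $f_N^*:=\operatorname{sign}(T_\rho f)$. A learner outputs a boolean function $g$, whose *noiseless generalization error* is $d(f,g):=\Pr(f(X)\ne g(X))$.

Let $m^*(n,k,p)$ be the least $m$ for which some learner achieves $d(f,g)\le1/10$ with probability at least $2/3$, for every $k$-junta $f$. The learner may know $n,k,p$, use randomness, and run for unlimited time.

For $n=k$, *Fourier inversion* uses the unbiased estimates

$$
\frac{\rho^{-|S|}}m\sum_{j=1}^m Y_j\chi_S(Z_j) \tag{2}
$$

of the coefficients $\hat f(S)$. Their variances sum to at most $m^{-1}\sum_S\rho^{-2|S|}=(1+\rho^{-2})^k/m$.

## 3 Noise-robust learning has an exact exponent, with a transition at $p=1/4$

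**Theorem 1.** Fix $p\in(0,1/2)$. There is a constant $C=C(p)$ such that, for all sufficiently large $k$ and all $n\ge k$,

$$
e^{-C\sqrt{k\log k}}\ \le\ \frac{m^*(n,k,p)}{(2/\rho)^k+\rho^{-2k}\log n}\ \le\ Ck^2 .
$$

In particular, $m^*(n,k,p)=\kappa(\rho)^{k+o(k)}$ whenever $\log n=e^{o(k)}$.

We prove Theorem 1 in Appendix D.1. The next subsection describes the learner behind the upper bound, and Section 4 gives the main lower bound.

### 3.1 Least squares through the noise operator

Minimizing classification error on noisy data leads to $f_N^*$. To aim at $f$, we pass the hypothesis through the noise before comparing it with the label:

$$
L(g,\sigma):=\sum_{j=1}^m\bigl(Y_j-T_\sigma g(Z_j)\bigr)^2 .
$$

Here $g$ is boolean and $\sigma$ is a candidate value of $\rho$. This is the analogue for feature noise of forward loss correction (Patrini et al., 2017).

**Theorem 2.** There is an absolute constant $C$ such that the following hold for all $1\le k\le n$, $0<\rho_0\le\rho\le1$, $\epsilon,\delta\in(0,1/2)$, and every $k$-junta $f$.

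(a) Suppose that

$$
m\ge C\left[k^2\kappa(\rho_0)^k+\frac{\rho_0^{-2k}}{\epsilon^2}\left(k\log\frac{2n}{\rho_0}+\log\frac1{\epsilon\delta}\right)\right].
$$

Then, with probability at least $1-\delta$, every $k$-junta $g$ and $\sigma\in[\rho_0,1]$ with $L(g,\sigma)\le L(f,\rho)$ satisfy $d(f,g)\le\epsilon$.

(b) Suppose that $n=k$ and $m\ge Ck^2\kappa(\rho)^k\log(1/\delta)$. Then, with probability at least $1-\delta$, $f$ is the unique boolean minimizer of $L(\cdot,\rho)$.

By part (a), minimizing jointly over $g$ and $\sigma$ learns $f$ without knowledge of the relevant bits or the exact noise rate.

The difficulty is the number of competitors. A fixed $g$ fits the data as well as $f$ with probability at most $\exp(-\Omega(m\|T_\rho(f-g)\|^2))$. There are $2^{2^k}$ choices of $g$, and these distances can be exponentially small. We must show that few competitors are close, at every scale.

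The differences $f-g$ are integer-valued, so the functions $T_\rho(f-g)$ lie in a lattice. The reverse Minkowski theorem says that a lattice has few short vectors unless one of its sublattices has small determinant. The following proposition excludes such sublattices.

**Proposition 3.** Let $0<\rho\le1$, and let $h_1,\dots,h_r$ be linearly independent integer-valued functions of $k$ bits. Then

$$
\det\bigl(\langle T_\rho h_i,T_\rho h_j\rangle\bigr)_{i,j=1}^r\ \ge\ \kappa(\rho)^{-kr}.
$$

For $\rho\le1/2$, the single function $\chi_{[k]}$ gives equality. For $\rho\ge1/2$, the indicators of all $2^k$ points give equality. The transition at $p=1/4$ is this change in the densest sublattice.

At high noise rates, the search over truth tables can be replaced by successive rounding.

**Proposition 4.** Let $n=k$, and let $p\in[1/4,1/2)$ be known. If $m\ge8\rho^{-2k}\log(2^{k+1}/\delta)$, then any boolean $f$ can be recovered exactly with probability at least $1-\delta$, in time polynomial in $m$ and $2^k$.

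In this regime, an entire truth table costs only $O(k)$ times as many examples as distinguishing $\chi_{[k]}$ from $-\chi_{[k]}$.

### 3.2 Deterministic versus noisy labels

Fourier inversion pays $2^k$ times the arithmetic mean of the factors $\rho^{-2|S|}$. For $p\le1/4$, our learner pays $2^k$ times their geometric mean, up to a polynomial factor. This saving cannot be obtained from boundedness of the target alone.

Suppose that labels are random, with $\mathbb E[Y\mid X,Z]=F(X)$ for an arbitrary $F:\{-1,1\}^k\to[-1,1]$. The best classifier for clean inputs is $\operatorname{sign}F$. The *excess error* of $g$ over this classifier is $\frac12(\mathbb E|F(X)|-\langle g,F\rangle)$.

**Proposition 5.** Fix $p\in(0,1/2)$ and let $k$ be large. Expected excess error at most $1/k$ for every $F$ is achievable with $m\ge k^2(1+\rho^{-2})^k$ examples. It is not achievable with $m\le(1+\rho^{-2})^k/(k+1)$.

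Without feature noise, both problems have base 2. With feature noise, input-dependent label noise changes the exponent. Appendix B proves Theorem 2 and Propositions 3–5.

## 4 Trapping every learner with random juntas

We now compare the cost of learning $f$ with the cost of learning $f_N^*$. Define

$$
\kappa_0:=2\rho^{-2\rho^2/(1+\rho^2)},
$$

and note that $\kappa_0<2/\rho$ for $0<\rho<1$.

**Theorem 6.** Fix $p\in(0,1/2)$ and let $f$ be a uniformly random boolean function of $k$ bits. There is a constant $C$ such that the following hold for large $k$, with $\omega:=e^{C\sqrt{k\log k}}$.

(a) If $m\le(2/\rho)^k/\omega$, every learner has $\mathbb E\,d(f,g)\ge1/2-1/k$. If $m\ge\omega(2/\rho)^k$, some learner has $\mathbb E\,d(f,g)\le1/k$.

(b) If $m\le\kappa_0^k/\omega$, every learner has $\mathbb E\,d(f_N^*,g)\ge1/10$. If $m\ge\omega\kappa_0^k$, some learner has $\mathbb E\,d(f_N^*,g)\le1/k$.

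Both successful learners run in time polynomial in $m$ and $2^k$.

We prove Theorem 6 in Appendix C. Informally, a coefficient of degree $\ell$ becomes visible after $2^k\rho^{-2\ell}$ examples. Most of the Fourier weight of $T_\rho f$ lies near degree $k\rho^2/(1+\rho^2)$, while most of the weight of $f$ lies near degree $k/2$.

Between the two thresholds, a learner can agree with the optimal noisy predictor almost everywhere, yet every learner has expected clean accuracy at most $1/2+1/k$. No architecture or sensitivity penalty can avoid this failure.

| $p$ | $f_N^*$, random $f$: $\kappa_0$ | Random $f$: $2/\rho$ | Every $f$: $\kappa(\rho)$ | Fourier inversion: $1+\rho^{-2}$ |
|---|---|---|---|---|
| 0.10 | 2.38 | 2.50 | 2.50 | 2.56 |
| 0.20 | 2.62 | 3.33 | 3.33 | 3.78 |
| 0.25 | 2.64 | 4.00 | 4.00 | 5.00 |
| 0.30 | 2.58 | 5.00 | 6.25 | 7.25 |

*Table 1: An entry $b$ corresponds to $b^{k+o(k)}$ examples.*

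The random-junta experiments of Peters et al. use 5000 training examples, with $k\le7$ and $p\le0.3$. At $k=7$ and $p=0.3$, we have $\kappa_0^k\approx750$ and $(2/\rho)^k=78125$. Our theorem is asymptotic, so this comparison only suggests that lack of information contributes to the failures they observed.

## 5 The exponent extends to other noise channels

Peters et al. describe noise-robust learning as decoding without knowledge of the code. As in channel coding, our bounds can be computed from one use of the channel.

Let $\Lambda$ be an alphabet of $q\ge2$ tokens, let $X$ be uniform on $\Lambda^k$, and let $f:\Lambda^k\to\{-1,1\}$. Each token passes independently through a fixed, known channel with finitely many outputs. Define the $q\times q$ matrix

$$
G_{ab}:=\mathbb E\bigl[\Pr(X_1=a\mid Z_1)\Pr(X_1=b\mid Z_1)\bigr],
$$

and assume that $\det G>0$. Put

$$
\kappa_{\rm rand}:=(\det G)^{-1/q},\qquad \kappa_G:=\max_B\,\det(B^\top GB)^{-1/r}.
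$$

The maximum is over $1\le r\le q$ and all $q\times r$ integer matrices $B$ of rank $r$.

**Theorem 7.** The following hold, with constants depending only on the channel.

(a) For uniformly random $f$, Theorem 6(a) holds with $\kappa_{\rm rand}$ in place of $2/\rho$.

(b) Every $f$ can be recovered exactly, with probability at least $1-\delta$, from $O(k^2\kappa_G^k\log(2/\delta))$ examples.

(c) If $q=2$, or if $\kappa_G=\kappa_{\rm rand}$, then learning every $f$ takes $\kappa_G^{k+o(k)}$ examples. This holds both for exact recovery and for error $1/10$.

For every channel on bits, $\kappa_G=\kappa(\rho)$ with $\rho^2:=\mathbb E[\mathbb E[X_1\mid Z_1]^2]$. This covers erasures and asymmetric bitflips.

For larger alphabets, suppose that each token is either masked with probability $1-\rho^2$ or, in a second model, resampled uniformly with probability $1-\rho$. In both models,

$$
\kappa_G=\kappa_{\rm rand}=q\,\rho^{-2(q-1)/q}\qquad\text{whenever }\rho^2\ge q^{-q/(q-1)}. \tag{3}
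$$

This includes every masking rate up to $1-1/q$. The proofs are in Appendices C and D.2.

## 6 Discussion

**Limitations:** We assume uniform inputs and memoryless noise. Our bounds concern data, and do not show that gradient descent finds a boolean function of small loss. For $p<1/4$ and worst-case targets, our learner searches over truth tables, which takes time doubly exponential in $k$. Theorem 1 leaves a gap of $e^{O(\sqrt{k\log k})}$. For $q\ge3$, Theorem 7(b,c) relies on the recent preprint of Chen & Yuan (2026). None of our other results uses it.

**Future work:** Can the base $2/\rho$ be attained for every function of $k$ bits in time $2^{O(k)}$ when $p<1/4$? What is the worst-case exponent when $q\ge3$ and $\kappa_G>\kappa_{\rm rand}$? It would also be useful to repeat the transformer experiments with well over $(2/\rho)^k$ examples and the loss of Section 3.1. This would separate failures of optimization from lack of information.

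### 6.1 Conclusion

Every function of $k$ bits can be learned from $\max\{2/\rho,\rho^{-2}\}^{k+o(k)}$ examples with noisy features, and no smaller base suffices. For a random function, the optimal noisy predictor is learnable from exponentially fewer examples. Good performance on noisy validation data can therefore appear long before the data determine the clean rule.

# Appendices

## A Background

### A.1 Lattices

For a lattice $\mathcal L$ in a Euclidean space, let $D(\mathcal L)$ be the Gram determinant of any basis. Define

$$
\nu(\mathcal L):=\inf_{0\ne M\subseteq\mathcal L}D(M)^{1/\operatorname{rank}M},
$$

where $M$ ranges over sublattices. We use three known results.

**Fact A (Stuhler, 1976; Grayson, 1984).** The infimum is attained, and one minimizer contains all the others. We call it the *densest sublattice*. In particular, it is preserved by every linear isometry that preserves $\mathcal L$.

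**Fact B (reverse Minkowski theorem; Regev & Stephens-Davidowitz, 2024).** If $\mathcal L$ has rank $r$ and $\nu(\mathcal L)\ge1$, then $\sum_{v\in\mathcal L}e^{-\pi t^2\|v\|^2}\le3/2$ for $t=10(\log r+2)$.

**Fact C (Chen & Yuan, 2026, Theorem 1.2).** With the tensor product inner product, $\nu(\mathcal L\otimes\mathcal L')=\nu(\mathcal L)\nu(\mathcal L')$.

Let $\mathcal L$ have rank $r$, and let $w$ be any vector in a Euclidean space containing $\mathcal L$. Then

$$
\sum_{v\in\mathcal L}e^{-s\|v-w\|^2}\le\frac32\qquad\text{for }s\ge\frac{100\pi(\log r+2)^2}{\nu(\mathcal L)}. \tag{4}
$$

Indeed, projecting $w$ onto the span of $\mathcal L$ can only increase the sum. On that span, Poisson summation expresses the sum as a Fourier series in $w$ with positive coefficients, so it is largest at $w=0$. Now rescale and apply Fact B.

### A.2 Information theory

Let $K(\mu,v)$ be the relative entropy of a $\pm1$ variable with mean $\mu$ with respect to one with mean $v$. The chi-squared bound and Pinsker's inequality give

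$$
K(\mu,v)\le\frac{(\mu-v)^2}{1-v^2},\qquad K(\mu,0)\ge\frac{\mu^2}2. \tag{5}
$$

Let $\xi$ be a random parameter with finitely many values. Given $\xi$, suppose that the $m$ examples are iid with $\mathbb E[Y\mid Z]=\mu_\xi(Z)$, and that the law of $Z$ does not depend on $\xi$. Let $U$ be a function of $\xi$, and let $v_U(z)\in(-1,1)$ depend only on $U$ and $z$. Then the mutual information satisfies

$$
I(\xi;\mathcal D)\le H(U)+I(\xi;\mathcal D\mid U)\le H(U)+m\,\mathbb E\,K\bigl(\mu_\xi(Z),v_U(Z)\bigr). \tag{6}
$$

The second step bounds conditional mutual information by the expected divergence from a reference law that depends only on $U$. Taking $U$ constant and $v_U=0$ gives

$$
I(\xi;\mathcal D)\le m\,\mathbb E\,\mu_\xi(Z)^2. \tag{7}
$$

If $\xi$ is a vector of independent uniform signs, then $\sum_iI(\xi_i;\mathcal D)\le I(\xi;\mathcal D)$. By (5),

$$
\mathbb E\,\bigl|\mathbb E[\xi\mid\mathcal D]\bigr|_2^2\le2I(\xi;\mathcal D). \tag{8}
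$$

## B Proofs for Sections 3.1 and 3.2

### B.1 Proof of Proposition 3

Let $\mathcal Z_k$ be the lattice of integer-valued functions of $k$ bits. For a sublattice $M$ of rank $r$, write $D_\rho(M):=D(T_\rho M)$. We must show that $D_\rho(M)\ge\kappa(\rho)^{-kr}$.

**The case $\rho=1$.** The Gram matrix is $2^{-k}$ times a positive definite integer matrix. Hence $D_1(M)\ge2^{-kr}$.

**The case $\rho\le1/2$.** The functions $x$ and $(1+x)/2$ form a basis of $\mathcal Z_1$. Their tensor products

$$
b_S(x):=\prod_{i\in S}x_i\prod_{i\notin S}\frac{1+x_i}2
$$

therefore form a basis of $\mathcal Z_k$. If $h=\sum_Sc_Sb_S$ with $c_S\in\mathbb Z$, then

$$
\hat h(S)=\sum_{R\subseteq S}2^{|R|-k}c_R. \tag{9}
$$

Order the subsets of $[k]$ so that their sizes are nondecreasing. By integer row reduction, $M$ has a basis $h_1,\dots,h_r$ whose first nonzero coordinates in the basis $(b_S)$ occur at sets $S_1<\dots<S_r$. By (9), $\hat h_i(S)=0$ for $S<S_i$, and $|\hat h_i(S_i)|\ge2^{|S_i|-k}$.

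The matrix $(\rho^{|S_j|}\hat h_i(S_j))_{i,j}$ is thus triangular. Its diagonal entries have magnitude at least $(2\rho)^{|S_i|}2^{-k}\ge\rho^k$. By the Cauchy–Binet formula, $D_\rho(M)$ is at least its squared determinant. Hence $D_\rho(M)\ge\rho^{2kr}$.

**The case $1/2<\rho<1$.** By Fact A, it suffices to treat the $M$ for which $T_\rho M$ is the densest sublattice of $T_\rho\mathcal Z_k$.

For $a\in\{-1,1\}^k$, consider the map $h(x)\mapsto h(ax)$, where $ax$ is the coordinatewise product. This map is an isometry, preserves $\mathcal Z_k$, and commutes with $T_\rho$. It therefore preserves $M$. Since

$$
\mathbb E_a[\chi_S(a)h(ax)]=\hat h(S)\chi_S(x),
$$

the real span of $M$ has a basis of parities $\{\chi_S:S\in\mathcal A\}$.

Every $T_\sigma$ maps this span to itself with determinant $\sigma^b$, where $b=\sum_{S\in\mathcal A}|S|$. So $D_\sigma(M)=\sigma^{2b}D_1(M)$ for all $\sigma\in(0,1]$. Write $\rho=2^{-t}$ with $0<t<1$. The first two cases give

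$$
D_\rho(M)=D_1(M)^{1-t}D_{1/2}(M)^t\ge2^{-kr(1-t)}4^{-krt}=(\rho/2)^{kr}.\qquad\blacksquare
$$

### B.2 Proof of Theorem 2

We first bound the chance that one competitor fits the data.

**Lemma 8.** Let $(Z_j,Y_j)$ be $m$ iid examples with labels in $\{-1,1\}$, and let $\mu(z)=\mathbb E[Y\mid Z=z]$. For a function $u$ with values in $[-1,1]$, put $\ell(u)=\sum_j(Y_j-u(Z_j))^2$. Then, for $t\ge0$,

$$
\Pr\bigl(\ell(u)\le\ell(\mu)+t\bigr)\le\exp\left(\frac t4-\frac m{11}\,\mathbb E\bigl(u(Z)-\mu(Z)\bigr)^2\right).
$$

*Proof.* Put $\Delta=u(Z)-\mu(Z)$. One example contributes $\zeta=\Delta^2-2\Delta(Y-\mu(Z))$ to $\ell(u)-\ell(\mu)$. By Hoeffding's lemma and $\Delta^2\le4$,

$$
\mathbb E[e^{-\zeta/4}\mid Z]\le e^{-\Delta^2/4}e^{\Delta^2/8}\le1-\tfrac3{32}\Delta^2 .
$$

Hence $\mathbb E\,e^{-\zeta/4}\le e^{-\mathbb E\Delta^2/11}$. Independence and Markov's inequality finish the proof. $\blacksquare$

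Next we show that a wrong noise rate cannot compensate for a wrong function.

**Lemma 9.** For $k$-juntas $f,g$ and $\rho,\sigma\in[\rho_0,1]$,

$$
\|T_\rho f-T_\sigma g\|\ge\tfrac23\,\rho_0^k\,d(f,g).
$$

*Proof.* By symmetry, assume that $\sigma\le\rho$. Put $\tau=\sigma/\rho$ and $a=\|f-T_\tau g\|$. The function $f-T_\tau g$ has degree at most $k$, so

$$
\|T_\rho f-T_\sigma g\|=\|T_\rho(f-T_\tau g)\|\ge\rho_0^ka .
$$

Since $\|f\|=1$, we have $\|T_\tau g\|^2\ge1-2a$. The eigenvalues of $T_\tau$ lie in $[0,1]$, so $\langle T_\tau g,g\rangle\ge\|T_\tau g\|^2$. Therefore

$$
1-2d(f,g)=\langle f,g\rangle\ge\langle T_\tau g,g\rangle-a\ge1-3a.\qquad\blacksquare
$$

*Proof of Theorem 2.* Put $s=100\pi(k+2)^2\kappa(\rho_0)^k$. The function $\kappa$ is decreasing. So Proposition 3 and (4) give, for every $\sigma\in[\rho_0,1]$ and every function $w$ of $n$ bits,

$$
\sum_{h\in\mathcal Z_k}e^{-s\|T_\sigma h-w\|^2}\le\frac32. \tag{10}
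$$

Here $\mathcal Z_k$ may be placed on any $k$ of the $n$ coordinates.

For (b), take $\rho_0=\rho$ and $m\ge11s$. By Lemma 8 and (10) with $w=0$, the failure probability is at most

$$
\sum_{0\ne h\in\mathcal Z_k}e^{-m\|T_\rho h\|^2/11}\le\Bigl(\sum_{0\ne h\in\mathcal Z_k}e^{-s\|T_\rho h\|^2}\Bigr)^{m/(11s)}\le2^{-m/(11s)}.
$$

This is at most $\delta$ under the stated condition.

For (a), we discretize $\sigma$. The value $T_\sigma g(z)$ is the multilinear extension of $g$ evaluated at $\sigma z$. This extension has at most $k$ nonzero partial derivatives, each bounded by 1 on $[-1,1]^n$. Changing $\sigma$ by at most $1/(km)$ therefore changes $T_\sigma g(z)$ by at most $1/m$, and $L(g,\sigma)$ by at most 4.

Choose a grid $\Gamma\subset[\rho_0,1]$ of at most $2km$ points, such that every point of the interval is within $1/(km)$ of $\Gamma$. If the conclusion fails, then some $\sigma\in\Gamma$ and some $k$-junta $g$ with $d(f,g)>\epsilon$ satisfy $L(g,\sigma)\le L(f,\rho)+4$.

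Put $a=50\rho_0^{-2k}\epsilon^{-2}$. For a fixed pair $(g,\sigma)$, Lemmas 8 and 9 bound the probability of this event by

$$
e\cdot e^{-m\|T_\sigma g-T_\rho f\|^2/11}\le e\cdot e^{-m/a}\,e^{-m\|T_\sigma g-T_\rho f\|^2/22}.
$$

If $m\ge22s$, then by (10) the last factor sums to at most $3/2$ over the juntas on any fixed $k$ coordinates. Summing also over coordinate sets and over $\Gamma$, the failure probability is at most

$$
9km\,n^ke^{-m/a}\le18ka\,n^ke^{-m/(2a)}.
$$

This is at most $\delta$ once $m\ge2a\log(18ka\,n^k/\delta)$. Both conditions on $m$ follow from the hypothesis. $\blacksquare$

### B.3 Proof of Proposition 4

By Hoeffding's inequality, with probability at least $1-2^{k+1}e^{-m\rho^{2k}/8}\ge1-\delta$, every average $m^{-1}\sum_jY_j\chi_S(Z_j)$ differs from its mean by less than $\rho^k/2$. Since $\rho\le1/2$, each estimate (2) then has error less than

$$
\tfrac12\rho^{k-|S|}\le\tfrac12\,2^{|S|-k}.
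$$

Write $f=\sum_Sc_Sb_S$ and process the sets in order of size. Once $c_R$ is known for all $R\subsetneq S$, equation (9) determines the integer $c_S$ with error less than $1/2$. Rounding recovers it. This is the nearest-plane algorithm of Babai (1986) in the basis $(T_\rho b_S)$. $\blacksquare$

### B.4 Proof of Proposition 5

Let $\tilde F$ be the function with Fourier coefficients (2). Then $\mathbb E\|\tilde F-F\|^2\le(1+\rho^{-2})^k/m$. The excess error of $\operatorname{sign}\tilde F$ is at most $\|\tilde F-F\|$, which proves the upper bound.

For the lower bound, choose $\ell$ to maximize $\binom k\ell\rho^{-2\ell}$, and put $b=\binom k\ell$. The hypothesis gives $m\le b\rho^{-2\ell}$. For independent uniform signs $\xi_S$, define

$$
F_\xi=\frac\beta{\sqrt b}\sum_{|S|=\ell}\xi_S\chi_S,\qquad\beta=\frac1{4\sqrt k}.
$$

By Hoeffding's inequality, $F_\xi$ is bounded by 1 except with probability at most $2^{k+1}e^{-8k}$. Generate labels from $F_\xi$ when it is bounded by 1, and from $F=0$ otherwise.

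By (7), $I(\xi;\mathcal D)\le m\beta^2\rho^{2\ell}\le\beta^2b$. By (8) and Cauchy–Schwarz, every learner has $\mathbb E\langle g,F_\xi\rangle\le\sqrt2\beta^2$. Khintchine's inequality gives $\mathbb E|F_\xi(X)|\ge\beta/\sqrt2$. For each $\xi$, the quantity $\frac12(\mathbb E_X|F_\xi(X)|-\langle g,F_\xi\rangle)$ is at most $\|F_\xi\|=\beta$. After discarding the exceptional $\xi$, the expected excess error is therefore at least

$$
\tfrac12\bigl(\beta/\sqrt2-\sqrt2\beta^2\bigr)-\beta\,2^{k+1}e^{-8k}.
$$

This exceeds $1/k$ for large $k$. $\blacksquare$

## C Random functions

We work with the general channel of Section 5. Put $Q=q^k$, and regard functions on $\Lambda^k$ as vectors in $\mathbb R^Q$. Let $w_z$ be the posterior distribution of $X$ given $Z=z$. Define $Th(z)=w_z\cdot h$. With norms taken under the law of $Z$,

$$
\|Th\|^2=h^\top G^{\otimes k}h .
$$

Let $(e_S)_{S\in[q]^k}$ be a Euclidean orthonormal eigenbasis of $G^{\otimes k}$, formed from tensor products of eigenvectors of $G$. Denote its eigenvalues by $\lambda_S\in(0,1]$. For bitflips we identify $S$ with a subset of $[k]$. In that case $\lambda_S=2^{-k}\rho^{2|S|}$ and $\kappa_{\rm rand}=2/\rho$.

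Throughout this appendix, $f$ is uniformly random and $a_S=f\cdot e_S$. Thus $\mathbb E\,a_S^2=1$ and $|a_S|\le\sqrt Q$. Put $\mathcal A=\{S:m\lambda_S\ge1\}$.

### C.1 The information in a noisy sample

**Lemma 10.** There is a constant $A\ge1$, depending only on the channel, such that for large $k$ and $1\le m\le\kappa_{\rm rand}^k$,

$$
I(f;\mathcal D)\le k^AR+1,\qquad R:=\sum_S\min\{1,m\lambda_S\}.
$$

*Proof.* **Step 1: values near $\pm1$.** We claim that there is $\gamma=k^{-O(1)}\le1/2$ such that, for every $z$,

$$
\Pr_f\bigl(1-\gamma<|Tf(z)|<1\bigr)\le2e^{-k^2/8}. \tag{11}
$$

The vector $w_z$ is a product of single-token posteriors. Suppose that $\ell$ of them are not point masses. There are constants $c_1,c_2\in(0,1)$ such that each of these has squared Euclidean norm at most $c_1$, and all its nonzero entries are at least $c_2$.

If $c_1^\ell\le k^{-2}$, Hoeffding's inequality gives $\Pr_f(|Tf(z)|>1/2)\le2e^{-k^2/8}$. Otherwise $\ell=O(\log k)$, and every nonzero entry of $w_z$ is at least $c_2^\ell\ge\gamma$ for a suitable $\gamma=k^{-O(1)}$. In this case $|Tf(z)|=1$ if $f$ is constant on the support of $w_z$, and $|Tf(z)|\le1-2\gamma$ if it is not. This proves (11).

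**Step 2: a short description of $Tf$.** For $S\in\mathcal A$, round $a_S$ toward zero to a multiple $a_S'$ of $m^{-1/2}$. Let $U=(a_S')_{S\in\mathcal A}$ and $u=T\sum_{S\in\mathcal A}a_S'e_S$. Then

$$
H(U)\le|\mathcal A|\log\bigl(2\sqrt{Qm}+1\bigr)=O(kR),
$$

$$
\mathbb E\|Tf-u\|^2\le\sum_{S\in\mathcal A}\frac{\lambda_S}m+\sum_{S\notin\mathcal A}\lambda_S\le\frac Rm .
$$

**Step 3: a reference law.** Set $v(z)=u(z)$ if $|u(z)|\le1-\gamma/2$. Otherwise set $v(z)=(1-e^{-k^2})\operatorname{sign}u(z)$.

Fix $z$, write $\mu=Tf(z)$, and abbreviate $u(z),v(z)$ to $u,v$. For large $k$ we always have $K(\mu,v)\le\log(2e^{k^2})\le2k^2$. Outside the event in (11), there are three cases.

- If $|\mu-u|\ge\gamma/2$, then $K(\mu,v)\le2k^2\le8k^2\gamma^{-2}(\mu-u)^2$.
- If $|\mu-u|<\gamma/2$ and $|\mu|=1$, then $v=(1-e^{-k^2})\mu$, so $K(\mu,v)\le e^{-k^2}$.
- If $|\mu-u|<\gamma/2$ and $|\mu|\le1-\gamma$, then $v=u$, and (5) gives $K(\mu,v)\le2\gamma^{-1}(\mu-u)^2$.

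Substituting into (6),

$$
I(f;\mathcal D)\le O(kR)+8k^2\gamma^{-2}R+m\bigl(e^{-k^2}+4k^2e^{-k^2/8}\bigr).
$$

The last term tends to zero because $m=e^{O(k)}$. $\blacksquare$

### C.2 Proof of Theorems 6(a) and 7(a)

For uniformly random $S$, $\log\lambda_S$ is a sum of $k$ independent bounded variables, with mean $-k\log\kappa_{\rm rand}$. By Hoeffding's inequality, we can choose $C$ in the definition of $\omega$ so that

$$
\Pr_S\bigl(\lambda_S\kappa_{\rm rand}^k\notin[\omega^{-1/2},\omega^{1/2}]\bigr)\le k^{-A-3}. \tag{12}
$$

For large $k$, we also have $\omega^{-1/2}\le k^{-A-3}$.

**Lower bound.** If $m\le\kappa_{\rm rand}^k/\omega$, then (12) gives $R\le2Qk^{-A-3}$. By Cauchy–Schwarz, (8) and Lemma 10, every learner satisfies

$$
1-2\,\mathbb E\,d(f,g)=\frac1Q\,\mathbb E\bigl[g\cdot\mathbb E[f\mid\mathcal D]\bigr]\le\sqrt{\frac{2I(f;\mathcal D)}Q}\le\frac2k .
$$

**Upper bound.** Define

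$$
\tilde a_S=\frac1{m\lambda_S}\sum_jY_j\,Te_S(Z_j),\qquad\tilde f=\sum_{S\in\mathcal A}\tilde a_Se_S .
$$

Given $f$, the estimate $\tilde a_S$ has mean $a_S$ and variance at most $1/(m\lambda_S)$. For every $S$, it follows that

$$
\mathbb E\bigl((\tilde f-f)\cdot e_S\bigr)^2\le\min\{1,1/(m\lambda_S)\}. \tag{13}
$$

If $m\ge\omega\kappa_{\rm rand}^k$, then (12) and (13) give

$$
\mathbb E\,d(f,\operatorname{sign}\tilde f)\le Q^{-1}\,\mathbb E|\tilde f-f|_2^2\le2k^{-A-3}\le1/k.\qquad\blacksquare
$$

### C.3 Proof of Theorem 6(b)

We return to bitflips. Put $V=\sum_S\lambda_S=((1+\rho^2)/2)^k$, which equals $|w_z|_2^2$ for every $z$. If $S$ is drawn with probability $\lambda_S/V$, it contains each coordinate independently with probability $\rho^2/(1+\rho^2)$. Then $\log\lambda_S$ has mean $-k\log\kappa_0$. After increasing $C$ if necessary, Hoeffding's inequality gives

$$
\sum_{S:\ \lambda_S\kappa_0^k\notin[\omega^{-1/2},\,\omega^{1/2}]}\lambda_S\le Vk^{-4}. \tag{14}
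$$

**Upper bound.** Let $m\ge\omega\kappa_0^k$ and output $g=\operatorname{sign}(T\tilde f)$. By (13) and (14), $\mathbb E\|T\tilde f-Tf\|^2\le2Vk^{-4}$. Hence $|T\tilde f(Z)-Tf(Z)|>\sqrt V/k$ has probability at most $2/k^2$.

For fixed $z$, $Tf(z)$ is a weighted sum of independent signs with variance $V$. Its largest weight is $(1-p)^k=e^{-\Omega(k)}\sqrt V$. The Berry–Esseen theorem gives

$$
\Pr\bigl(|Tf(Z)|\le\sqrt V/k\bigr)\le\frac{\sqrt{2/\pi}}k+e^{-\Omega(k)}.
$$

Outside these two events, $g(Z)=f_N^*(Z)$. So $\mathbb E\,d(f_N^*,g)\le1/k$ for large $k$.

**Lower bound.** Let $m\le\kappa_0^k/\omega$ and put $\bar f=\mathbb E[f\mid\mathcal D]$. By (7) and (8), $\mathbb E|\bar f|_2^2\le2mV$. By Jensen's inequality, $\mathbb E(\bar f\cdot e_S)^2\le1$ for each $S$. Splitting the eigenvalues at $\omega^{1/2}\kappa_0^{-k}$ and using (14),

$$
\mathbb E\|T\bar f\|^2\le Vk^{-4}+2mV\omega^{1/2}\kappa_0^{-k}=o(V).
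$$

Every learner therefore has $\mathbb E\langle g,Tf\rangle=\mathbb E\langle g,T\bar f\rangle=o(\sqrt V)$. Khintchine's inequality gives $\mathbb E\langle f_N^*,Tf\rangle=\mathbb E|Tf(Z)|\ge\sqrt{V/2}$. By Cauchy–Schwarz,

$$
\bigl(2^{-1/2}-o(1)\bigr)\sqrt V\le\mathbb E\langle f_N^*-g,Tf\rangle\le2\sqrt{V\,\mathbb E\,d(f_N^*,g)}.
$$

Thus $\mathbb E\,d(f_N^*,g)\ge1/8-o(1)$. $\blacksquare$

## D The worst-case exponents

### D.1 Proof of Theorem 1

The upper bound is Theorem 2(a) with $\rho_0=\rho$, $\epsilon=1/10$ and $\delta=1/3$. We prove a lower bound for each term of the denominator.

**Random juntas.** A successful learner has expected error at most $1/10+1/3$ on every $k$-junta. It yields a learner for functions of $k$ bits with the same guarantee: pad each example with $n-k$ uniform bits, and fix those coordinates of the output function at random. Theorem 6(a) now gives $m^*\ge(2/\rho)^k/\omega$ for large $k$.

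**Parities.** Draw $f$ uniformly from the $b=2\binom nk$ functions $\pm\chi_S$ with $|S|=k$. Their pairwise distances are at least $1/2$, so a successful learner identifies $f$ with probability at least $2/3$. Let $h_2$ be the binary entropy function. By (7) and Fano's inequality,

$$
m\rho^{2k}\ge I(f;\mathcal D)\ge\log b-h_2(1/3)-\tfrac13\log(b-1)\ge\tfrac1{13}\log b. \tag{15}
$$

The last step is a direct calculation for $b=2$. For $b\ge4$, it follows from $h_2(1/3)<0.64$.

We have $b\ge n$ if $n>k$, and $b=2$ if $n=k$. In both cases $\log b\ge(\log n)/k$. Hence $m^*\ge\rho^{-2k}(\log n)/(13k)$. Averaging the two lower bounds proves the theorem. $\blacksquare$

### D.2 Proof of Theorem 7(b,c) and Equation (3)

Let $\mathcal L$ be $\mathbb Z^q$ with the inner product given by $G$, so that $\nu(\mathcal L)=1/\kappa_G$. The images under $T$ of the integer-valued functions on $\Lambda^k$ form a lattice isometric to $\mathcal L^{\otimes k}$.

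**Bits.** Let $q=2$ and put $W=\mathbb E[X_1\mid Z_1]$. The posterior probabilities are $(1\pm W)/2$, with $\mathbb EW=0$ and $\mathbb EW^2=\rho^2$. Hence

$$
G=\frac14\begin{pmatrix}1+\rho^2&1-\rho^2\\1-\rho^2&1+\rho^2\end{pmatrix},
$$

exactly as for bitflips with correlation $\rho$. Proposition 3 and its equality cases give $\kappa_G=\kappa(\rho)$ and $\nu(\mathcal L^{\otimes k})=\kappa_G^{-k}$.

**Part (b).** For $q\ge3$, the identity $\nu(\mathcal L^{\otimes k})=\kappa_G^{-k}$ follows from Fact C. So for every $q$, (4) applies to $\mathcal L^{\otimes k}$ with $s=100\pi(k\log q+2)^2\kappa_G^k$. Minimize $\sum_j(Y_j-Tg(Z_j))^2$ over boolean $g$. As in the proof of Theorem 2(b), Lemma 8 bounds the failure probability by $2^{-m/(11s)}$ when $m\ge11s$.

**Part (c).** If $\kappa_G=\kappa_{\rm rand}$, parts (a) and (b) match. If $q=2$, part (a) gives the lower bound $(2/\rho)^{k-o(k)}$. Since $\|T\chi_{[k]}\|^2=\rho^{2k}$, applying (15) to $\pm\chi_{[k]}$ also gives the lower bound $\Omega(\rho^{-2k})$. The larger of these matches part (b).

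**Masking and substitution.** Both channels have

$$
G=\frac{\rho^2}q\,\mathrm{Id}+\frac{1-\rho^2}{q^2}\,\mathbf 1\mathbf 1^\top .
$$

By Fact A, the densest sublattice is invariant under permutations of the tokens. It contains every integer point of its span, since adding a missing point would lower its determinant. It is therefore $\mathbb Z\mathbf 1$, the lattice of integer vectors with sum zero, or $\mathbb Z^q$. Their Gram determinants are $1$, $q(\rho^2/q)^{q-1}$ and $q^{-q}\rho^{2(q-1)}$, respectively. Hence

$$
\kappa_G=\max\left\{1,\ q^{1-1/(q-1)}\rho^{-2},\ q\,\rho^{-2(q-1)/q}\right\}.
$$

The last term is $\kappa_{\rm rand}$. It attains the maximum exactly when $\rho^2\ge q^{-q/(q-1)}$, which proves (3). $\blacksquare$
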